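# 2-Lattice Polyhedra: Integral and Weighted Duality

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang, Llewellyn and Vande Vate proved that the largest sum of components of a vector in a 2-lattice polyhedron equals the smallest capacity of a cover. We show that this is the symmetric, unweighted case of a min-max theorem for an integer program. Suppose the right-hand side is a sum $\beta_1+\beta_2$ of two non-negative integer submodular functions whose difference is consecutive along chains. Then, for all non-negative integer weights, the maximum weight of an *integer* vector equals the minimum capacity of a weighted cover, although the linear relaxation may have a larger value. The formula can fail for every other bounded difference. For arbitrary $\beta_1$ and $\beta_2$ it holds over an integral subpolytope. The minimum weighted covers form a lattice, and when $\beta_1=\beta_2$ we determine its largest member from the half-integral vectors of nearly maximum weight. This extends the characterization of the dominant cover from matching 2-lattice polyhedra with unit weights to all 2-lattice polyhedra with non-negative integer weights.

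## 1 Introduction

2-Lattice polyhedra were introduced by Vande Vate [16] as relaxations of matroid matching problems. They include fractional matching polytopes and intersections of two integral polymatroids. Chang, Llewellyn and Vande Vate [1] proved that the maximum cardinality, or sum of components, of a vector in such a polyhedron is the minimum capacity of a cover by two flats. They also identified a canonical minimum cover, the dominant cover. For the subclass of matching 2-lattice polyhedra, they described it in terms of the maximum cardinality vectors.

This theory has since grown in two directions. Gijswijt and Pap [6] proved that the system defining a matching 2-lattice polyhedron is totally dual half-integral and gave an algorithm for the weighted problem. Fujishige, Király, Makino, Takazawa and Tanigawa [5] extended that algorithm to submodular functions on products of diamonds. These results concern the linear program defined by a single submodular function.

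The second direction requires a linear representation. Oki and Soma [14] identified the min-max theorem for linear 2-lattice polyhedra with a formula for non-commutative rank. Hirai, Iwamasa, Oki and Soma [10] proved a weighted min-max theorem for non-commutative symbolic matrices and showed that the associated polytope is integral. Hirai [9] develops these polytopes further.

We prove a min-max theorem that involves two submodular functions and needs no representation. The model is the familiar passage from fractional matchings of a graph to matchings of its bipartite double cover, in which the two copies of a node may be given different capacities. For any two non-negative integer submodular functions $\beta_1$ and $\beta_2$, we define a polytope of *orientable* vectors. We show that it is integral and that its maximum weight is the minimum capacity of a weighted cover (Theorem 4.1). This is an abstract counterpart of the rank-two case of [10].

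Our main result, Theorem 4.2, removes the restriction to orientable vectors when $\beta_1-\beta_2$ is consecutive. It is then an exact formula for the maximum weight of an integer vector in the 2-lattice polyhedron with right-hand side $\beta_1+\beta_2$. The case $\beta_1=\beta_2$ gives the min-max theorems of [1] and [6]. In the other cases the linear program can have a strictly larger value, so the formula is not a restatement of its duality theorem. Among bounded differences, the hypothesis is best possible (Theorem 4.4).

The asymmetric formula also yields new information about the symmetric problem. The optimal dual solutions of an assignment problem form a lattice [15], and Demange [2] and Leonard [13] described its extreme members by marginal values. We obtain analogous results for every 2-lattice polyhedron with non-negative integer weights. The minimum weighted covers form a lattice, and the $i$th upper flat of its largest member is the meet of the closures of the half-integral vectors that fall short of the optimum by less than $i/2$ (Theorem 5.2). For matching 2-lattice polyhedra, the extreme optimal vectors suffice to determine the first of these flats. We also answer a question in [1]: under the order used there, the minimum covers as originally defined need not form a lattice.

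Section 2 gives the definitions and Section 3 the preliminary lemmas. Section 4 proves the min-max theorems and the lattice property. Section 5 treats the dominant cover. The proofs use only linear programming duality, and we make no algorithmic claims.

## 2 2-Lattice Polyhedra

Let $\Gamma$ be a lattice, possibly infinite, with a finite bound on the lengths of its chains. As in [1], we adjoin a new least element $*$. We call the members of $\Gamma^*=\Gamma\cup\{*\}$ *flats*.

Let $L$ be a finite set of *lines*. For each $\ell\in L$, let $\alpha_\ell:\Gamma^*\to\{0,1,2\}$ be non-decreasing and supermodular, with $\alpha_\ell(*)=0$. To exclude unbounded problems, we assume that no $\alpha_\ell$ is identically zero. A *capacity function* is a submodular function $\beta:\Gamma^*\to\mathbb Z_+$ with $\beta(*)=0$. It need not be monotone. Writing $\alpha(Z)x=\sum_\ell\alpha_\ell(Z)x(\ell)$, the *2-lattice polyhedron* is

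$$P(\alpha,\beta)=\{x\in\mathbb R_+^L:\ \alpha(Z)x\le\beta(Z)\text{ for each flat }Z\}.$$

There are only finitely many distinct vectors $\alpha(Z)$, so this is a polytope.

It is a *matching 2-lattice polyhedron* if $\Gamma$ is the lattice of flats of a matroid of finite rank, $\beta$ is the rank function, the lines are flats of rank two, and $\alpha_\ell(Z)=\beta(\ell\wedge Z)$.

A *cover* is a pair of flats $(Y,Z)$ with $\alpha_\ell(Y)+\alpha_\ell(Z)\ge2$ for each line. Theorem 4.1 of [1] states that

$$\max\Big\{\sum_{\ell}x(\ell):x\in P(\alpha,\beta)\Big\}=\tfrac12\min\{\beta(Y)+\beta(Z):(Y,Z)\text{ a cover}\}.\tag{2.1}$$

### 2.1 Weighted Covers and Orientable Vectors

We say that a pair of flats $(Y,Z)$ is *coherent on* $\ell$ if

$$\alpha_\ell(Y)=2,\qquad\text{or}\qquad\alpha_\ell(Z)=2,\qquad\text{or}\qquad\alpha_\ell(Y\wedge Z)\ge1.$$

This implies $\alpha_\ell(Y)+\alpha_\ell(Z)\ge2$, and the converse holds when $Y\preceq Z$. For subspaces, coherence is the vanishing condition of [8, 14], written in terms of annihilators.

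A *tower* is a sequence $S=(S_1,S_2,\dots)$ of flats with $S_1\succeq S_2\succeq\cdots$ and $S_i=*$ for all large $i$. If $f(*)=0$, we write $f(S)=\sum_i f(S_i)$. For $w\in\mathbb Z_+^L$, a *$w$-cover* is a pair of towers $(S,T)$ such that, for each line $\ell$,

$$(S_i,T_j)\text{ is coherent on }\ell\text{ whenever }i,j\ge1\text{ and }i+j=w(\ell)+1.$$

This way of pairing levels comes from the unfolding of weighted bipartite matching in [12], which was extended to matroid intersection in [3].

Fix capacity functions $\beta_1$ and $\beta_2$. The *capacity* of $(S,T)$ is $\beta_1(S)+\beta_2(T)$, and $\tau(w)$ denotes the minimum capacity of a $w$-cover. A $w$-cover always exists, since both towers may consist of many copies of the largest flat.

To define the primal objects, we give each line a set of points. Call two flats $Y,Z$ with $\alpha_\ell(Y)=\alpha_\ell(Z)=1$ equivalent if $\alpha_\ell(Y\wedge Z)=1$. This relation is transitive. Indeed, if $X$ and $Z$ are both equivalent to $Y$, then the join of $X\wedge Y$ and $Y\wedge Z$ lies below $Y$, so supermodularity gives $\alpha_\ell(X\wedge Y\wedge Z)\ge1$.

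The *points* of $\ell$ are the equivalence classes, with auxiliary points added if necessary to bring their number up to two. A flat $Z$ *contains* no point of $\ell$ if $\alpha_\ell(Z)=0$, only its own class if $\alpha_\ell(Z)=1$, and every point of $\ell$ if $\alpha_\ell(Z)=2$. We write $a\in Z$ for this relation, and regard points of different lines as different.

A *frame* is a choice of two distinct points on each line, called its *ends*. If $a$ is an end, $\bar a$ denotes the other end of the same line. An *orientation* of $z\in\mathbb R_+^L$ in a frame is a non-negative real function $t$ on the ends such that $t(a)+t(\bar a)=z(\ell)$ for the ends $a,\bar a$ of each line $\ell$, and

$$\sum_{a\in Z}t(a)\le\beta_1(Z),\qquad\sum_{a\in Z}t(\bar a)\le\beta_2(Z)\qquad\text{for each flat }Z.\tag{2.2}$$

Here the sums run over the ends contained in $Z$. The vector $z$ is *orientable* if it has an orientation in every frame. Let $Q$ be the set of orientable vectors.

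Given a flat $Z$, there is a frame in which $Z$ contains exactly $\alpha_\ell(Z)$ ends of each line $\ell$. Adding the two inequalities (2.2) in this frame shows that

$$Q\subseteq P(\alpha,\beta_1+\beta_2).\tag{2.3}$$

If $\beta_1=\beta_2=\beta$, the choice $t(a)=z(\ell)/2$ shows that $Q=2P(\alpha,\beta)$.

**Example 1** Let $\Gamma=2^L$, and let $\beta_1,\beta_2$ be the rank functions of two integral polymatroids. If $\alpha_\ell(Z)=2|Z\cap\{\ell\}|$, then $Q$ is their intersection. If $\alpha_\ell(Z)=|Z\cap\{\ell\}|$, then $Q$ is their sum.

Finally, let $\Delta:\Gamma^*\to\mathbb Z$ satisfy $\Delta(*)=0$. Its *increments* along a chain $*=C_0\prec C_1\prec\dots\prec C_m$ are

$$\varepsilon_i=\Delta(C_i)-\Delta(C_{i-1})\quad(1\le i\le m),\qquad\varepsilon_{m+1}=-\Delta(C_m).\tag{2.4}$$

They sum to zero. We call $\Delta$ *consecutive* if $\sum_i|\varepsilon_i|\le2$ for every such chain. Equivalently, its non-zero values along any chain occur consecutively and are either all $1$ or all $-1$. This is the condition placed on the coefficients of lattice polyhedra in [7, 11]. We apply it instead to $\beta_1-\beta_2$. Every non-decreasing $0,1$ function vanishing at $*$ is consecutive, and so is the difference of two such functions.

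**Example 2** Let $\Gamma$ consist of the sets of nodes of a triangle, let $L$ be its edges, and let $\alpha_\ell(Z)=|\ell\cap Z|$. Fix a node $v$, and put $\beta_1(Z)=|Z|$ and $\beta_2(Z)=|Z\setminus\{v\}|$. The difference is consecutive. If every edge has weight $k$, the maximum weight in $P(\alpha,\beta_1+\beta_2)$ is $5k/2$, while the maximum weight of an integer vector is $2k$. Taking every $S_i=*$ and letting $T$ consist of $k$ copies of the node set gives a $w$-cover of capacity $2k$.

## 3 Preliminaries

For a tower $S$ and a point $a$, let $S(a)$ be the number of indices $i$ with $a\in S_i$. For $e\in\Gamma$, let $\chi_e(Z)$ be $1$ if $e\preceq Z$ and $0$ otherwise. The function $\chi_e$ is supermodular, as is the indicator of any family of flats that is closed upward and under meets.

**Lemma 3.1** *The flats containing a given point are closed upward and under meets.*

*Proof.* Let $a$ be a point of $\ell$. Upward closure holds because $\alpha_\ell$ is non-decreasing and comparable flats with $\alpha_\ell=1$ are equivalent. Now let $Y$ and $Z$ contain $a$. If $\alpha_\ell(Y)=2$, supermodularity gives $\alpha_\ell(Y\wedge Z)=\alpha_\ell(Z)$, so $Y\wedge Z$ contains the same points of $\ell$ as $Z$. The case $\alpha_\ell(Z)=2$ is symmetric. Otherwise $Y$ and $Z$ lie in the class $a$, and so does their meet. □

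The next lemma is the uncrossing argument of Hoffman and Schwartz [11].

**Lemma 3.2** *Given flats $Z_1,\dots,Z_n$, there is a tower $H$ with $H_1=Z_1\vee\dots\vee Z_n$ such that $f(H)\ge\sum_jf(Z_j)$ for every supermodular $f$ with $f(*)=0$. The reverse inequality holds for submodular $f$.*

*Proof.* For $j=2,\dots,n$ in turn, replace $(Z_1,Z_j)$ by $(Z_1\vee Z_j,Z_1\wedge Z_j)$. No step decreases the sum of a supermodular function. The first flat is now the join of the original flats and lies above all the others. Apply induction to the others. □

Given towers $S,T$ and an integer $k\ge0$, call a pair $\{a,b\}$ of distinct points of a line *$k$-good* if

$$S(a)+T(b)\ge k\qquad\text{and}\qquad S(b)+T(a)\ge k.$$

**Lemma 3.3** *For towers $S,T$, a line $\ell$ and an integer $k\ge0$, the following are equivalent.*

1. *$(S_i,T_j)$ is coherent on $\ell$ whenever $i,j\ge1$ and $i+j=k+1$.*
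2. *Some pair of points of $\ell$ is $k$-good.*
3. *There is a point $a$ of $\ell$ such that $\{a,c\}$ is $k$-good for every other point $c$ of $\ell$.*

*Proof.* Assume (1). The members of $S$ with $\alpha_\ell=1$ all contain the same point, and the same is true of $T$. Choose a pair $\{a,b\}$ that includes these points, of which there are at most two. Suppose $S(a)+T(b)<k$, and put $i=S(a)+1$ and $j=k-S(a)>T(b)$. Then $a\notin S_i$ and $b\notin T_j$. By coherence, $S_i$ and $T_j$ each contain exactly one point of $\ell$, and it is the same point. By our choice it is $a$ or $b$, a contradiction. The other inequality is symmetric, so (2) holds.

Assume (2), and let $\{a,b\}$ be $k$-good. If $i+j=k+1$, then $a\in S_i$ or $b\in T_j$, and also $b\in S_i$ or $a\in T_j$. Hence one of the two flats contains both points, or the two flats share a point. With Lemma 3.1, this proves (1).

To obtain (3), name the pair so that $S(a)\ge S(b)$, and let $c$ be a third point. Every flat containing $a$ and $b$ contains $c$. Hence $S(c)\ge S(b)$ and $T(c)\ge\min\{T(a),T(b)\}$. The first inequality gives $S(c)+T(a)\ge k$. The second gives $S(a)+T(c)\ge k$, because $S(a)+T(b)\ge k$ and $S(a)+T(a)\ge S(b)+T(a)\ge k$. Finally, (3) implies (2). □

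Condition (3) allows covers to be added even when they use different points of a line.

**Lemma 3.4**

1. *Let $(S,T)$ be a $w$-cover and $(S',T')$ a $w'$-cover. There is a $(w+w')$-cover $(H,K)$ whose capacity is at most the sum of their capacities, with $\chi_e(K)\ge\chi_e(T)+\chi_e(T')$ for each $e\in\Gamma$.*
2. *Let $(S,T)$ be a $kw$-cover, where $k$ is a positive integer. There are $w$-covers $(S^r,T^r)$, $r=1,\dots,k$, whose capacities sum to that of $(S,T)$, with $\chi_e(T^r)\ge\lfloor\chi_e(T)/k\rfloor$ for each $e\in\Gamma$.*

*Proof.* For (1), apply Lemma 3.2 to the members of $S$ and $S'$ to obtain $H$, and to the members of $T$ and $T'$ to obtain $K$. The statements about capacity and $\chi_e$ follow. By Lemma 3.1, we also have $H(a)\ge S(a)+S'(a)$ and $K(a)\ge T(a)+T'(a)$ for every point $a$.

Fix a line $\ell$, and let $a$ and $a'$ be the points that Lemma 3.3(3) provides for the two covers. A pair including both $a$ and $a'$ is $w(\ell)$-good for $(S,T)$ and $w'(\ell)$-good for $(S',T')$. It is therefore $(w(\ell)+w'(\ell))$-good for $(H,K)$.

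For (2), put $S^r_i=S_{k(i-1)+r}$ and $T^r_j=T_{kj+1-r}$. Each member of $S$ and of $T$ is used exactly once. If $i+j=w(\ell)+1$, the two indices on the right sum to $kw(\ell)+1$, so $(S^r,T^r)$ is a $w$-cover. The last assertion follows from $T^r_j\succeq T_{kj}$. □

**Lemma 3.5** *A vector $z\in\mathbb R^L_+$ is orientable if and only if $wz\le\tau(w)$ for every $w\in\mathbb Z_+^L$.*

*Proof.* Let $z$ be orientable and let $(S,T)$ be a $w$-cover. Choose a $w(\ell)$-good pair on each line, and let $t$ be an orientation in this frame. Then

$$wz\le\sum_at(a)\big(S(a)+T(\bar a)\big)=\sum_i\sum_{a\in S_i}t(a)+\sum_j\sum_{a\in T_j}t(\bar a)\le\beta_1(S)+\beta_2(T).$$

Conversely, suppose $z$ has no orientation in some frame. Then the system consisting of $t\ge0$, the inequalities $t(a)+t(\bar a)\ge z(\ell)$, and (2.2) is infeasible. This system is equivalent to a finite subsystem. Farkas' Lemma gives non-negative multipliers $w,y_1,y_2$ of finite support with

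$$\sum_{Z\ni a}y_1(Z)+\sum_{Z\ni\bar a}y_2(Z)\ge w(\ell)\quad\text{for each end $a$ of each line $\ell$},$$

$$\sum_Z\big(y_1(Z)\beta_1(Z)+y_2(Z)\beta_2(Z)\big)<wz.$$

The first conditions define a rational cone and the last is strict, so we may take the multipliers to be integers. Apply Lemma 3.2 to $y_1(Z)$ copies of each flat $Z$ to obtain $S$, and obtain $T$ from $y_2$ in the same way. The ends of each line $\ell$ form a $w(\ell)$-good pair. Thus $(S,T)$ is a $w$-cover of capacity less than $wz$. □

Call $h:\mathbb Z^L\to\mathbb Z$ *sublinear* if it is subadditive and $h(kv)=kh(v)$ for all $k\in\mathbb Z_+$. The following is a form of the integrality criterion of Edmonds and Giles [4]. We prove it by the usual Hahn–Banach argument.

**Lemma 3.6** *If $h:\mathbb Z^L\to\mathbb Z$ is sublinear and $w\in\mathbb Z^L$, there is $z\in\mathbb Z^L$ such that $wz=h(w)$ and $vz\le h(v)$ for all $v\in\mathbb Z^L$.*

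*Proof.* For $u,v\in\mathbb Z^L$, the integers $h(v+ku)-kh(u)$, $k=0,1,\dots$, are non-increasing and at least $-h(-v)$. Let $h_u(v)$ be their eventual value. Then $h_u$ is sublinear, $h_u\le h$, and $h_u(\pm u)=\pm h(u)$. Every sublinear $g\le h_u$ also has $g(\pm u)=\pm h(u)$, because $g(u)+g(-u)\ge0$.

Apply this operation first with $u=w$ and then with each unit vector $u_\ell$. We obtain a sublinear $g\le h$ with $g(w)=h(w)$ and $g(-u_\ell)=-g(u_\ell)$ for every $\ell$. Put $z(\ell)=g(u_\ell)$. Sublinearity gives $g(v)\le vz$ and $g(-v)\le-vz$. Since $g(v)+g(-v)\ge0$, we have $g(v)=vz$ for all $v$. □

The last lemma reduces a submodular inequality to the intervals of a chain. For fractional matroid matchings, this idea appears in [6, Proposition 1].

**Lemma 3.7** *Let $\varphi$ be submodular with $\varphi(*)=0$, and let $*=C_0\prec\dots\prec C_m$. For a flat $Z$, put $Z_i=(Z\wedge C_i)\vee C_{i-1}$ for $1\le i\le m$, and $Z_{m+1}=Z\vee C_m$. Then*

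$$\varphi(Z)\ge\sum_{i=1}^{m+1}\big(\varphi(Z_i)-\varphi(C_{i-1})\big).$$

*Proof.* Submodularity gives $\varphi(Z\wedge C_i)-\varphi(Z\wedge C_{i-1})\ge\varphi(Z_i)-\varphi(C_{i-1})$ for $i\le m$. It also gives $\varphi(Z)-\varphi(Z\wedge C_m)\ge\varphi(Z_{m+1})-\varphi(C_m)$. Add these inequalities. □

## 4 A Min-Max Formula

We begin with the formula for two arbitrary capacity functions.

**Theorem 4.1** *For any capacity functions $\beta_1,\beta_2$, the set $Q$ of orientable vectors is an integral polytope. For each $w\in\mathbb Z_+^L$, the maximum weight of a vector in $Q$ is the minimum capacity of a $w$-cover.*

*Proof.* By Lemma 3.3, $\tau$ is non-decreasing. By Lemma 3.4, it is subadditive and $\tau(kw)=k\tau(w)$. Hence $h(v)=\tau(v^+)$ is sublinear on $\mathbb Z^L$, where $v^+$ is the positive part of $v$.

Let $z$ be the integer vector that Lemma 3.6 provides for $w$. For each unit vector $u_\ell$ we have $-z(\ell)\le h(-u_\ell)=0$, so $z\ge0$. By Lemma 3.5, $z$ is orientable, and no orientable vector has weight greater than $wz=\tau(w)$.

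By Lemma 3.5 and (2.3), $Q$ is compact and convex, and it is closed under setting components to zero. Thus every integer objective attains its maximum over $Q$ at an integer vector. It follows that $Q$ is the convex hull of its finitely many integer vectors. □

We now prove the main result. The graph in the proof is a variant of the one associated with a chain of flats in [1, 16].

**Theorem 4.2** *Let $\beta_1,\beta_2$ be capacity functions such that $\beta_1-\beta_2$ is consecutive. Then, for each $w\in\mathbb Z_+^L$,*

$$\max\{wz:z\in P(\alpha,\beta_1+\beta_2),\ z\text{ integer}\}=\min\{\beta_1(S)+\beta_2(T):(S,T)\text{ a $w$-cover}\}.\tag{4.1}$$

*Moreover, $Q$ is the convex hull of the integer vectors in $P(\alpha,\beta_1+\beta_2)$.*

*Proof.* By Theorem 4.1 and (2.3), it suffices to show that each integer $z\in P(\alpha,\beta_1+\beta_2)$ is orientable. Fix a frame, and put $\Delta=\beta_1-\beta_2$. We shall divide each $z(\ell)$ equally between the ends of $\ell$ and then make a correction along one path.

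For an end $a$ of $\ell$, write $z(a)=z(\ell)$. For each flat $Z$, put

$$d(Z)=\sum_{a\in Z}z(a),\qquad s(Z)=\beta_1(Z)+\beta_2(Z)-d(Z).$$

Since $d(Z)\le\alpha(Z)z$, the number $s(Z)$ is a non-negative integer. Choose a maximal chain $*=C_0\prec\dots\prec C_m$ among the flats with $s=0$. Let $\varepsilon_1,\dots,\varepsilon_{m+1}$ be the increments (2.4) of $\Delta$ along this chain.

Form a graph on the nodes $1,\dots,m+1$ as follows. Place each end $a$ at the least $i$ with $a\in C_i$, or at $m+1$ if there is no such $i$. For each line $\ell$, join the nodes of its two ends by $z(\ell)$ parallel edges, which may be loops. The degree of node $i\le m$ is

$$d(C_i)-d(C_{i-1})=(\beta_1+\beta_2)(C_i)-(\beta_1+\beta_2)(C_{i-1})\equiv\varepsilon_i\pmod 2.$$

The degrees have an even sum and the increments sum to zero, so the degree of node $m+1$ has the parity of $\varepsilon_{m+1}$. Since $\Delta$ is consecutive, there are two cases. In each we define a function $\delta$ on the ends.

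*Case 1.* All increments are zero. Put $\delta=0$.

*Case 2.* There are nodes $p,q$ with $\varepsilon_p=1$ and $\varepsilon_q=-1$, and the other increments are zero. Then $p$ and $q$ are the only nodes of odd degree, so there is a simple path from $p$ to $q$. For each line on this path, put $\delta=1$ at the end nearer $p$ and $\delta=-1$ at the other end. Put $\delta=0$ at all remaining ends.

In both cases let $t(a)=(z(a)+\delta(a))/2$. Then $t\ge0$ and $t(\bar a)=(z(a)-\delta(a))/2$. Write $\delta(Z)=\sum_{a\in Z}\delta(a)$. Twice the slacks in (2.2) are

$$\varphi_1(Z)=s(Z)+\big(\Delta(Z)-\delta(Z)\big),\qquad\varphi_2(Z)=s(Z)-\big(\Delta(Z)-\delta(Z)\big).$$

Because $t\ge0$, Lemma 3.1 shows that these slacks are submodular. The values of $\delta$ at node $i$ sum to $\varepsilon_i$. Hence $\delta(C_i)=\Delta(C_i)$, and both slacks vanish on the chain.

By Lemma 3.7, it remains to check that the slacks are non-negative at each flat $Z$ with $C_{i-1}\prec Z\prec C_i$ for some $i\le m$, or with $Z\succ C_m$. In the latter case put $i=m+1$. Maximality of the chain gives $s(Z)\ge1$, so it is enough to prove

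$$|\Delta(Z)-\delta(Z)|\le1.\tag{4.2}$$

In Case 1 this holds because $|\Delta|\le1$.

In Case 2 the absolute increments already sum to $2$, and inserting $Z$ into the chain cannot increase this sum. Hence $\Delta(Z)-\Delta(C_{i-1})\in\{0,\varepsilon_i\}$. On the other hand, $\delta(Z)-\delta(C_{i-1})$ is the sum of $\delta$ over some of the ends at node $i$.

- If $i\in\{p,q\}$, this sum is $0$ or $\varepsilon_i$.
- Otherwise $\varepsilon_i=0$, and the sum is $0$ or $\pm1$, because the path visits node $i$ at most once.

Since $\delta(C_{i-1})=\Delta(C_{i-1})$, inequality (4.2) follows. Thus $t$ is an orientation. □

The symmetric case recovers the earlier theorems.

**Corollary 4.3** *For each capacity function $\beta$ and each $w\in\mathbb Z_+^L$,*

$$\max\{wx:x\in P(\alpha,\beta)\}=\tfrac12\min\{\beta(S)+\beta(T):(S,T)\text{ a $w$-cover}\},$$

*and the maximum is attained by a half-integral vector.*

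*Proof.* Take $\beta_1=\beta_2=\beta$, so that $Q=2P(\alpha,\beta)$. □

Each $w$-cover satisfies $\alpha_\ell(S)+\alpha_\ell(T)\ge2w(\ell)$. Assigning $1/2$ to each member of a minimum $w$-cover, with multiplicity, therefore gives an optimal solution of the dual linear program. This is the total dual half-integrality proved for matroids in [6]. For $w=\mathbf 1$, the pair $(S_1,T_1)$ is a cover, and (2.1) follows by weak duality.

The hypothesis of Theorem 4.2 is sharp on every lattice.

**Theorem 4.4** *Let $\Delta:\Gamma^*\to\mathbb Z$ be bounded and not consecutive, with $\Delta(*)=0$. There are lines, non-negative integer weights, and capacity functions with $\beta_1-\beta_2=\Delta$ for which (4.1) fails.*

*Proof.* Let $\rho(Z)$ be the greatest length of a chain from $*$ to $Z$, let $n=\max\rho$, and let $D=\max|\Delta|$. Put

$$f(Z)=4D\big(2^n-2^{n-\rho(Z)}\big).$$

If $Y\prec Z$, then $f(Z)-f(Y)\ge4D$. If $Y$ and $Z$ are incomparable, then $\rho(Y\wedge Z)<\min\{\rho(Y),\rho(Z)\}$, so

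$$f(Y)+f(Z)-f(Y\wedge Z)-f(Y\vee Z)\ge4D.$$

Thus $\beta_1=f+\Delta$ and $\beta_2=f$ are non-decreasing capacity functions. Let $\gamma=\beta_1+\beta_2$.

Choose a chain $*=C_0\prec\dots\prec C_m$ with $\sum_i|\varepsilon_i|>2$. The positive increments sum to at least $2$, and the negative ones to at most $-2$. Hence some $I\subseteq\{1,\dots,m\}$ has $|\sum_{i\in I}\varepsilon_i|\ge2$.

Give each node $i\le m$ exactly $\gamma(C_i)-\gamma(C_{i-1})$ half-edges. Pair the half-edges at nodes of $I$ among themselves, leaving at most one over. Join every unpaired half-edge, including all those outside $I$, to a further node $m+1$. For each edge $ij$, introduce a line with $\alpha_\ell=\chi_{C_i}+\chi_{C_j}$, where $\chi_{C_{m+1}}$ is read as zero. This line has exactly two points, whose indicators are the two summands.

Let $z=\mathbf 1$. If $C_k$ is the largest member of the chain with $C_k\preceq Z$, then $\alpha(Z)z=\gamma(C_k)\le\gamma(Z)$. So $z\in P(\alpha,\gamma)$, with equality at each $C_i$. An orientation $t$ of $z$ would therefore satisfy both inequalities (2.2) with equality on the chain. The sum of $t(a)-t(\bar a)$ over the ends at nodes of $I$ would then be $\sum_{i\in I}\varepsilon_i$.

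This is impossible: edges within $I$ contribute zero, and the only possible edge leaving $I$ contributes at most $1$ in absolute value. So $z$ is not orientable, and Lemma 3.5 gives $w$ with $wz>\tau(w)$. □

We next consider the family of minimum covers. From now on $w\ne0$ and $N=\max_\ell w(\ell)$. Replacing all members of a $w$-cover beyond the $N$th by $*$ gives a $w$-cover of no greater capacity. Let $\mathcal C_w$ be the set of minimum $w$-covers truncated in this way. Following [1], order it by

$$(S,T)\le(S',T')\quad\text{if}\quad S_i'\preceq S_i\ \text{ and }\ T_i\preceq T_i'\ \text{ for all }i.$$

For subspaces and unit weights, the next result corresponds to the lattice of maximum vanishing subspaces in [8].

**Theorem 4.5** *For any capacity functions $\beta_1,\beta_2$, the set $\mathcal C_w$ is a lattice with a largest member. The join and meet of $(S,T)$ and $(S',T')$ are $(S\wedge S',T\vee T')$ and $(S\vee S',T\wedge T')$, computed term by term.*

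*Proof.* We first show that

$$\text{if $(Y,Z)$ and $(Y',Z')$ are coherent on $\ell$, so is $(Y\wedge Y',Z\vee Z')$.}\tag{4.3}$$

This is clear if $\alpha_\ell(Z\vee Z')=2$. Otherwise $Z\vee Z'$ contains at most one point of $\ell$. Each of $Y,Y'$ then contains all points of $\ell$ or shares this point with $Z\vee Z'$. By Lemma 3.1, the same is true of $Y\wedge Y'$, which proves (4.3).

Coherence is symmetric in the two flats, so both pairs in the statement are $w$-covers. By submodularity their capacities sum to at most $2\tau(w)$, so both are minimum. A largest member exists because chains in $\mathcal C_w$ have bounded length. □

Coherence is essential here. The following example answers the question, left open in [1], of whether all minimum covers form a lattice.

**Example 3** Take the cycle matroid of a graph whose components are a triangle $A=\{u,v_1,v_2\}$, a pair of parallel edges $B=\{v_1',v_2'\}$, and a single edge $u'$. Let the lines be spanned by $\{u,u'\}$, $\{v_1,v_1'\}$ and $\{v_2,v_2'\}$. The first two lines form a matching, so the ranks of the flats in any cover sum to at least $4$. Hence

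$$(\{u,u'\}\cup B,\ B)\qquad\text{and}\qquad(A\cup\{u'\},\ B)$$

are minimum covers. Any cover $(Y,Z)$ above both has $Y\preceq\{u,u'\}$, and the last two lines then force $Z\supseteq A\cup B$. Both $(\{u\},A\cup B)$ and $(\{u'\},A\cup B)$ are minimum covers and are such upper bounds. A least upper bound would therefore have $Y=\{u,u'\}$ and rank sum at least $5$. So there is none among the minimum covers.

## 5 The Dominant Cover

Let $P=P(\alpha,\beta)$ be any 2-lattice polyhedron, and let $\nu=\max\{wx:x\in P\}$. Unless stated otherwise, capacities in this section refer to $\beta_1=\beta_2=\beta$, so that $\tau(w)=2\nu$. We call the largest member $(S^*,T^*)$ of $\mathcal C_w$ the *dominant $w$-cover*.

Since $(T^*,S^*)$ also belongs to $\mathcal C_w$, we have $S_i^*\preceq T_i^*$ for all $i$. Nested covers are coherent on every line. So, for $w=\mathbf 1$, the pair $(S_1^*,T_1^*)$ is the largest nested minimum cover, which is the dominant cover of [1].

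A flat $Z$ is *tight* for $x\in P$ if $\alpha(Z)x=\beta(Z)$. The tight flats are the zeros of a non-negative submodular function, so they form a sublattice. Its largest member is the *closure* $cl(x)$. For $1\le i\le N$, put

$$\Omega_i=\{x\in P:\ 2x\text{ is integer and }wx>\nu-i/2\}.$$

These sets are non-empty by Corollary 4.3. To recover $T_i^*$ from $\Omega_i$, we apply Theorem 4.2 to the pair $\beta$, $\beta-\chi_e$. We first need a convexity property.

**Lemma 5.1** *Fix $e\in\Gamma$, and let $g(k)$ be the minimum capacity of a $w$-cover $(S,T)$ with $\chi_e(T)\ge k$. Then $g(k-1)+g(k+1)\ge2g(k)$ for each $k\ge1$.*

*Proof.* Add covers attaining $g(k-1)$ and $g(k+1)$ by Lemma 3.4(1). This gives a $2w$-cover $(H,K)$ with $\chi_e(K)\ge2k$. Lemma 3.4(2) splits it into two $w$-covers, each of which is admissible for $g(k)$. □

**Theorem 5.2** *For every 2-lattice polyhedron and every non-zero $w\in\mathbb Z_+^L$, the dominant $w$-cover satisfies*

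$$T_i^*=\bigwedge\{cl(x):x\in\Omega_i\}\qquad(1\le i\le N).$$

*Further, let $\mathcal A_i$ be the set of flats $Z$ such that $(Z,T^*_{w(\ell)+1-i})$ is coherent on each line $\ell$ with $w(\ell)\ge i$. Then $S_i^*$ is the smallest minimizer of $\beta$ on $\mathcal A_i$.*

*Proof.* Let $R_i$ denote the meet in the statement.

First, we show that $T_i^*\preceq R_i$. Put $e=T_i^*$, and suppose $x\in P$ is half-integral with $e\not\preceq cl(x)$. No flat $Z\succeq e$ is tight. Each such flat therefore has $\beta(Z)\ge1$ and $\alpha(Z)(2x)\le2\beta(Z)-1$. Thus $\beta-\chi_e$ is a capacity function, and $2x$ is an integer vector in $P(\alpha,2\beta-\chi_e)$. Since $\chi_e$ is consecutive, Theorem 4.2 gives

$$2wx\le\beta(S^*)+\beta(T^*)-\chi_e(T^*)\le2\nu-i.$$

So $x\notin\Omega_i$, as required.

Next, we show that $R_i\preceq T_i^*$. Put $e=R_i$. We may assume $e\ne*$.

Suppose some flat $Z\succeq e$ has $\beta(Z)=0$. Joining $Z$ to each of $T_1^*,\dots,T_N^*$ preserves coherence and, by submodularity, does not increase the capacity. Dominance then gives $e\preceq Z\preceq T_i^*$.

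Otherwise $\beta-\chi_e$ is a capacity function. If $z$ is an integer vector in $P(\alpha,2\beta-\chi_e)$, then $z/2\in P$ and $e\not\preceq cl(z/2)$. Hence $z/2\notin\Omega_i$, that is, $wz\le2\nu-i$. By Theorem 4.2, there is a $w$-cover $(S,T)$ with

$$\beta(S)+\beta(T)-\chi_e(T)\le2\nu-i.$$

With $k=\chi_e(T)$ and $g$ as in Lemma 5.1, this gives

$$g(k)\le g(0)+k-i.\tag{5.1}$$

The function $g$ is integer-valued and non-decreasing, so $k\ge i$. If $g(i)>g(0)$, Lemma 5.1 shows that $g(j+1)-g(j)\ge1$ for all $j\ge i$. Then $g(k)\ge g(0)+1+k-i$, contrary to (5.1). Hence $g(i)=g(0)$. So some minimum $w$-cover has $e\preceq T_i$, and therefore $e\preceq T_i^*$.

Finally, we determine $S^*$. Each $\mathcal A_i$ contains $S_i^*$, is closed upward, and is closed under meets by (4.3). The minimizers of $\beta$ on $\mathcal A_i$ thus form a sublattice, which has a least member $M_i$.

Since $\mathcal A_i\subseteq\mathcal A_{i+1}$, we have $M_i\vee M_{i+1}\in\mathcal A_i$ and $M_i\wedge M_{i+1}\in\mathcal A_{i+1}$. Submodularity forces both to be minimizers, so $M_{i+1}\preceq M_i$. Consequently $(M,T^*)$ is a $w$-cover, and $\beta(M_i)\le\beta(S_i^*)$ for each $i$. As $(S^*,T^*)$ is minimum, equality holds throughout, so $M_i\preceq S_i^*$. Dominance gives the reverse relation. □

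**Corollary 5.3** *For every 2-lattice polyhedron and every non-zero $w\in\mathbb Z_+^L$, the flat $T_1^*$ is the meet of the closures of all maximum weight vectors.*

*Proof.* By complementary slackness, $T_1^*$ is tight for every maximum weight vector. Since $2\nu$ is an integer, every member of $\Omega_1$ has maximum weight. Now apply Theorem 5.2. □

For matching 2-lattice polyhedra and unit weights, this is the description of $T^*$ in Theorem 5.8 of [1]. The refinement to extreme vectors in Corollary 5.11 of [1] also extends to weights.

**Theorem 5.4** *For a matching 2-lattice polyhedron and a non-zero $w\in\mathbb Z_+^L$, the flat $T_1^*$ is the intersection of the closures of the extreme maximum weight vectors.*

*Proof.* Deleting the lines of weight zero passes to a face of $P$ and leaves the $w$-covers unchanged. In view of Corollary 5.3, we may therefore assume $w>0$. Write $F=T_1^*$, and let $e$ be an element of the matroid outside $F$. We must find an extreme maximum weight vector whose closure omits $e$.

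Apply Lemma 3.2 to all members of $S^*$ and $T^*$. The resulting tower $H$ has $H_1=F$, and assigning $1/2$ to its members gives an optimal dual solution. In particular, $\alpha_\ell(F)\ge1$ for every line. Let $L(F)=\{\ell\in L:\alpha_\ell(F)=1\}$.

Add a line $\ell_0$ of weight zero, with $\alpha_{\ell_0}(Z)=1$ if $e\in Z$ and $\alpha_{\ell_0}(Z)=0$ otherwise. Call the resulting 2-lattice polyhedron $P'$. By Theorem 5.2, some member of $\Omega_1$ has slack at least $1/2$ at every flat containing $e$. So some maximum weight vector of $P'$ is positive on $\ell_0$.

Among the maximum weight vectors of $P'$, choose an extreme point $y$ that maximizes $y(\ell_0)$ and, subject to this, minimizes $\sum_{\ell\in L(F)}y(\ell)$. Let $x$ be its restriction to $L$. We claim that $x$ is integral on $L(F)$.

The members of $H$ are tight for $y$. Extend them to a maximal chain $*=C_0\prec\dots\prec C_m$ of flats tight for $y$, with $F=C_p$. Form a graph on the nodes $1,\dots,m+1$ with one edge for each line $\ell$ in the support of $y$. This edge has $\alpha_\ell(C_i)-\alpha_\ell(C_{i-1})$ ends at node $i\le m$, and its remaining ends at $m+1$. For a vector $u$ on the edges, let $d_u(i)$ be its sum over the ends at node $i$. We first observe that

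$$\text{if $d_u(i)\le0$ for all $i\le m$, then $y+\theta u\in P'$ for all small $\theta>0$.}\tag{5.2}$$

To see this, take $\theta$ small enough that $y+\theta u\ge0$, and apply Lemma 3.7 to $\varphi(Z)=\beta(Z)-\alpha(Z)(y+\theta u)$. The $i$th term is zero if $Z_i=C_{i-1}$, and is $-\theta d_u(i)\ge0$ if $Z_i=C_i$. Otherwise $Z_i$ is not tight for $y$. The positive slacks of $y$ are bounded away from zero, because $\beta$ is integral and $\alpha(Z)y$ takes finitely many values. So in this case the term is positive for small $\theta$, uniformly in $Z$. This proves (5.2).

Since $y$ is extreme, (5.2) shows that the incidence vectors of the edges, restricted to the nodes $1,\dots,m$, are linearly independent. Let $G$ be the subgraph formed by the edges on which $y$ is not integral. Each node $i\le m$ of $G$ has degree at least two, because $d_y(i)$ is an integer. By independence, $G$ has at most as many edges as it has such nodes. Counting degrees shows that $G$ consists of disjoint cycles avoiding node $m+1$. Independence also forces these cycles to be odd. The edge $\ell_0$ has an end at $m+1$, so it lies on none of them.

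Suppose one of the cycles passes through a node $i>p$. Let $u$ take the values $-1,+1,\dots,-1$ around this cycle, starting and finishing at $i$, and let $u$ be zero elsewhere. Then $d_u(i)=-2$, and $d_u$ vanishes at every other node. By (5.2), $y+\theta u\in P'$ for small $\theta>0$.

This vector has the same support as $y$ and keeps the members of $H$ tight, so it has maximum weight by complementary slackness. Its value on $\ell_0$ is unchanged. Each line of $L(F)$ has exactly one end beyond node $p$, and the other lines of $L$ have none. So the sum over $L(F)$ has fallen by $2\theta$, contrary to the choice of $y$. Hence $G$ contains no line of $L(F)$, which proves the claim.

The constraint for the flat $\ell$ gives $x(\ell)\le1$, and this flat is tight if $x(\ell)=1$. Let $U$ be the join of $F$ and the lines $\ell\in L(F)$ with $x(\ell)=1$. Then $U$ is tight for $x$. Since $y(\ell_0)>0$, we have $e\notin U$.

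Because $x$ is $0,1$-valued on $L(F)$, the maximum weight vectors of $P$ that agree with $x$ there form a non-empty face. Let $x'$ be an extreme point of this face, and let $Z=cl(x')$. Every line in the support of $x'$ lies in $U$, so

$$\beta(Z)=\alpha(Z)x'=\alpha(Z\wedge U)x'\le\beta(Z\wedge U).$$

Rank is strictly increasing on the flats of a matroid. Hence $Z\subseteq U$, and $e\notin cl(x')$. □

The last two examples show that Theorem 5.4 extends neither to general 2-lattice polyhedra nor to the later flats of the tower. Thus the half-integral vectors in Theorem 5.2 cannot be replaced by extreme ones.

**Example 4** Let $\Gamma$ consist of the subsets of $\{a_1,a_2,e,f\}$. Take the lines $\{a_1,f\}$ and $\{a_2,f\}$ with unit weights, let $\alpha_\ell(Z)=|\ell\cap Z|$, and put

$$\beta(Z)=2|Z\cap\{f\}|+|Z\cap\{a_1,a_2\}|+\min\{1,|Z\setminus\{f\}|\}.$$

Then $P=\{x\ge0:x_1+x_2\le2\}$. The flat $\{a_1,e\}$ is tight for $(2,0)$, and $\{a_2,e\}$ is tight for $(0,2)$. So $e$ lies in the closure of both extreme maximum vectors. However, the closure of $(1,1)$ is $\{f\}$, and therefore $e\notin T_1^*$.

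**Example 5** Take the fractional matching polytope of the path with edges $uv$ and $vv'$, of weights $2$ and $1$. Here $\nu=2$. The only extreme vector in $\Omega_2$ is $(1,0)$, whose closure is $\{u,v\}$. But $(1/2,1/2)$ also belongs to $\Omega_2$, and its closure is $\{v\}$. Therefore $u\notin T_2^*$.
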